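# Local Positivity and Stability of Bandlimited Semi-Wavelets and Their Cost in Density Estimation

Claude

*Autonomous unpublished manuscript*

*A real $\sigma$-bandlimited function whose translates by multiples of $\pi/\sigma$ form a Riesz basis of the Paley–Wiener space defines a kernel, and with it a density estimator. Walter and Shen used a Slepian function for this purpose and showed that its kernel is locally positive. We find how much positivity any such generator can have when the ratio of its Riesz bounds is at most $\kappa$. The greatest radius $R$ on which the kernel can be non-negative satisfies $\sigma R\sim\frac12e^{\Lambda}e^{\pi\kappa/2}$ as $\kappa\to\infty$, where $2\Lambda$ is the first Dirichlet eigenvalue of the logarithmic Laplacian on a unit interval. We then consider those estimators of this type that are always non-negative on $[-1,1]$. For densities on that interval in a Sobolev ball of order at least two, their least maximal risk has exact order $N^{-4/5}+\kappa^{-2}$. Thus the rate $N^{-4/5}$ requires $\kappa$ to grow at least like $N^{2/5}$, and an explicit generator needs no more. The Slepian generator with a fixed concentration interval needs $\log\kappa$ to grow at least like $N^{2/5}$.*

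**Keywords** Kernel density estimation; Logarithmic Laplacian; Paley–Wiener space; Riesz basis; Slepian semi-wavelets.

**Mathematics Subject Classification** Primary 42C40, 62G07; Secondary 42A82, 42C15.

## 1. Introduction and Notation

The prolate spheroidal wave functions, or *Slepian functions*, entered signal analysis as the bandlimited functions best concentrated on an interval (Slepian, 1983). Walter and Shen (2004, 2005) gave the first of them another role, as a scaling function for the Paley–Wiener spaces. They allowed its shape to change with the scale, and used the resulting *semi-wavelets* to estimate densities. Two properties recommend this choice. The translates form a Riesz basis, and the associated kernel is positive near the origin and only slightly negative elsewhere. We ask how far these two properties can be had together when any generator of the same space is allowed.

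We write $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$ for the Fourier transform and $\check g$ for its inverse. The space $B_\sigma$ consists of the functions in $L^2(\mathbb R)$ whose transforms vanish outside $[-\sigma,\sigma]$. For $\phi\in B_\sigma$ we have

$$\Big\|\sum_n c_n\phi(\cdot-n\pi/\sigma)\Big\|^2=\frac1{2\pi}\int_{-\sigma}^{\sigma}\Big|\sum_n c_ne^{-in\pi\omega/\sigma}\Big|^2|\hat\phi(\omega)|^2d\omega .$$

Hence these translates form a Riesz basis of $B_\sigma$ exactly when the *condition number*

$$\kappa(\phi)=\frac{\operatorname{ess\,sup}_{|\omega|<\sigma}|\hat\phi(\omega)|^2}{\operatorname{ess\,inf}_{|\omega|<\sigma}|\hat\phi(\omega)|^2}$$

is finite. It is the ratio of the Riesz bounds, and so measures the stability of the passage between a function and its coefficients. For real $\phi$, Parseval's formula gives

$$\frac\pi\sigma\sum_n\phi(x-n\pi/\sigma)\phi(t-n\pi/\sigma)=\frac1{2\pi}\int_{-\sigma}^\sigma|\hat\phi(\omega)|^2e^{i\omega(x-t)}d\omega .$$

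**Definition 1.** The class $\mathcal K(\sigma,\kappa)$ consists of all kernels $K$ such that $\hat K$ is a positive multiple of $|\hat\phi|^2$ for some real $\phi\in B_\sigma$ with $\kappa(\phi)\le\kappa$. The *semi-wavelet estimator* based on $K$ and an i.i.d. sample $X_1,\dots,X_N$ is

$$f_K(x)=\frac1N\sum_{i=1}^NK(x-X_i).\tag{1}$$

The *positivity radius* is

$$\rho(\kappa)=\sup\{\sigma R:\ K\in\mathcal K(\sigma,\kappa),\ K\ge0\text{ on }[-R,R]\}.$$

We call an even function $g$ a *$\kappa$-profile* if $1\le g\le\kappa$ a.e. on $[-1,1]$ and $g=0$ elsewhere. The members of $\mathcal K(\sigma,\kappa)$ are exactly the positive multiples of $\check g(\sigma x)$ for such $g$; a generator is given by $\hat\phi(\omega)=g(\omega/\sigma)^{1/2}$. In particular $\rho(\kappa)$ does not depend on $\sigma$.

Walter and Shen (2005) take $\sigma=2^m\pi$, the Slepian function $\phi=\varphi_{0,\sigma,\tau}$ concentrated on $[-\tau,\tau]$, and the normalization $\hat K(0)=1$. Their Lemma 1 gives positivity for $\sigma|x|\le\pi/2$, and they observe numerically that it persists further. Our main result (Proposition 3) is

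$$\rho(\kappa)\sim\tfrac12e^{\Lambda}e^{\pi\kappa/2},\qquad\kappa\to\infty.\tag{2}$$

Here

$$\Lambda=\inf_\psi\mathcal E(\psi),\qquad \mathcal E(\psi)=\frac1{2\pi}\int\log|\omega|\,|\hat\psi(\omega)|^2d\omega,\tag{3}$$

where $\psi$ ranges over the unit vectors of $L^2$ that vanish outside $[-\frac12,\frac12]$. Thus $2\Lambda$ is the first Dirichlet eigenvalue on this interval of the logarithmic Laplacian of Chen and Weth (2019). We also find the order of the smallest possible negative values (Proposition 4) and of the smallest possible risk (Proposition 5). The Slepian generator is compared with the latter in Proposition 6.

The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means that the ratio of the two sides lies between two such constants.

### 1.1. *Some Related Results*

The case $\kappa=1$ gives the sinc kernel estimator (see Glad et al., 2026), and $\rho(1)=\pi$. Outside the Paley–Wiener spaces there are generators that are non-negative everywhere, such as the B-splines and those of Walter and Shen (1999). Positive kernels limit the rate of a kernel estimator to $N^{-4/5}$, as has been known since Rosenblatt (1956), and Han (2019) treats the related limits on the accuracy of quasi-projections without Gibbs phenomenon. These limits do not involve the Riesz bounds.

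The work closest to (2) that we know is that of Belov (1994). He found exactly the least constant term of a non-negative cosine polynomial of degree $n$ whose other coefficients are all at least 1. It grows like $(\log n)/\pi$, which corresponds to our exponent $\pi/2$. The function $g_0$ of Sec. 3 is a continuous analogue of his extremal polynomial. Lemma 2 adapts the square root device of Landau (1913) that underlies problems of this kind.

In the periodic problem positivity is required everywhere, and the logarithm is cut off by the spacing of the frequencies. In ours positivity everywhere is impossible, and the logarithm is cut off by the ends of the interval of positivity. This cutoff produces the constant $\Lambda$.

### 1.2. *Factorization and the Constant $\Lambda$*

We shall twice use the following form of the Fejér–Riesz theorem (Boas and Kac, 1945). If $T\ge0$ is integrable and $\hat T$ vanishes outside $[-b,b]$, then

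$$\hat T(\omega)=\int F(u+\omega)\overline{F(u)}\,du\tag{4}$$

for some $F\in L^2$ that vanishes outside a prescribed interval of length $b$.

We also need two simple facts about $\Lambda$. A function is *symmetric decreasing* if it is even, non-negative, and non-increasing on $[0,\infty)$. Euler's constant is denoted by $\gamma$.

**Lemma 1.** *We have $\log2-\gamma\le\Lambda\le1-\gamma$. The infimum in (3) is unchanged if $\psi$ is required to be symmetric decreasing and in $C^\infty(\mathbb R)$.*

To prove this, let $w(x)=\int\psi(u+x)\overline{\psi(u)}du$, so that $\hat w=|\hat\psi|^2$ and $w$ vanishes outside $[-1,1]$. We integrate the identity

$$\log|\omega|+\gamma=\int_0^1\frac{1-\cos\omega x}{x}dx-\int_1^\infty\frac{\cos\omega x}x dx$$

against $\hat w/2\pi$. The last term contributes nothing, by Plancherel's theorem, and hence

$$\mathcal E(\psi)+\gamma=\int_0^1\frac{1-\operatorname{Re}w(x)}x\,dx.\tag{5}$$

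The indicator function of the interval makes (5) equal to 1. For any $\psi$ and $x>0$,

$$1-\operatorname{Re}w(x)=\tfrac12\|\psi(\cdot+x)-\psi\|^2\ge\tfrac12\int_{u>1/2-x}|\psi|^2+\tfrac12\int_{u<x-1/2}|\psi|^2 .$$

So (5) is at least $-\frac12\int|\psi(u)|^2\log(\frac14-u^2)du\ge\log2$.

Next, replace $1/x$ in (5) by $\min(n,1/x)$, apply the Riesz rearrangement inequality (Lieb and Loss, 2001, Chap. 3), and let $n\to\infty$. This shows that $\mathcal E$ does not increase when $\psi$ is replaced by the symmetric decreasing rearrangement of $|\psi|$. Passing to $t^{1/2}\psi(tu)$ with $t>1$ shrinks the support and adds only $\log t$. We then convolve with a narrow symmetric decreasing mollifier and normalize. The result is smooth and symmetric decreasing, and a finite value of $\mathcal E$ changes arbitrarily little, by dominated convergence. This proves the lemma.

The factor $\frac12e^\Lambda$ in (2) therefore lies between $0.56$ and $0.77$.

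## 2. The Stability Cost of Local Positivity

The exponent in (2) can be guessed as follows. A unit jump of $g$ at $\pm1$ gives $\check g$ a tail $\sin x/\pi x$. To keep $\check g$ non-negative one expects to need a further term $1/\pi|x|$, whose integral over $1<|x|<\rho$ is $(2/\pi)\log\rho$. We now prove a precise bound of this kind.

### 2.1. *An Inequality at the Edge of the Band*

Let $0<\varepsilon\le\frac18$ and $a=\frac12-\varepsilon$, and define

$$\beta(s)=\frac1{\pi s}\sqrt{\frac a{a-s}}\quad(s<a),\qquad\beta(s)=0\quad(s\ge a).$$

We regard $\beta$ as a distribution, with $\langle\beta,G\rangle=\text{p.v.}\int\beta G$.

**Lemma 2.** *Let $T\ge0$ be integrable. Suppose that $\hat T$ vanishes outside $[-1-\varepsilon,1+\varepsilon]$ and is $C^\infty$ on $(\frac14,\infty)$. Then*

$$|\langle\beta,\hat T(1-\cdot)\rangle|\le\tfrac12(1+2\varepsilon)\hat T(0).$$

For the proof, take $F$ in (4) with support in $[-\varepsilon/2,1+\varepsilon/2]$. We split it into two halves by setting

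$$F_1(u)=\overline{F(u)}\,1_{\{u<1/2\}},\qquad F_2(u)=F(1-u)\,1_{\{u<1/2\}},\qquad H=F_1*F_2 .$$

In the integral $\hat T(1-s)=\int\overline{F(u)}F(1-(s-u))du$, both $u$ and $s-u$ are at least $-\varepsilon/2$. When $s<a+\varepsilon/2$, both are therefore less than $\frac12$, and $\hat T(1-s)=H(s)$. Moreover $H$ is supported in $[-\varepsilon,1]$, and

$$\|H\|_W:=\frac1{2\pi}\int|\hat H|\le\|F_1\|\,\|F_2\|\le\tfrac12\|F\|^2=\tfrac12\hat T(0).$$

It remains to show that

$$|\langle\beta,H\rangle|\le(1+2\varepsilon)\|H\|_W.\tag{6}$$

We may assume that $H\in C_c^\infty$ with support in $[-\varepsilon,\infty)$. Indeed, a mollifier supported on the positive axis preserves this support condition and does not increase $\|H\|_W$. The left side of (6) converges as the mollifier shrinks, since $H$ is smooth near the support of $\beta$.

Consider the function

$$\nu(u)=\frac1{\pi u}\sqrt{\frac a{u-a}}\;1_{\{u>a\}}.$$

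The substitution $u=a+t^2$ gives

$$\text{p.v.}\int_a^\infty\frac{du}{(u-s)\sqrt{u-a}}=\begin{cases}\pi/\sqrt{a-s},&s<a,\\0,&s>a.\end{cases}$$

Taking $s=0$ shows that $\nu$ is a probability density, and it belongs to $L^{3/2}$. Let $\mathcal H$ be the Hilbert transform, that is, convolution with $\text{p.v.}\,1/\pi s$. By partial fractions, the same formula gives $\beta=\text{p.v.}\,1/\pi s-\mathcal H\nu$. Hence $\hat\beta(x)=-i\operatorname{sgn}(x)(1-\hat\nu(x))$, and

$$|\langle\beta,G\rangle|\le\frac1{2\pi}\int|1-\hat\nu|\,|\hat G|.\tag{7}$$

This holds for Schwartz functions $G$, and by continuity whenever $G$ and $G'$ are in $L^2$.

For $0<r<1$ we apply (7) to

$$G=\sum_{n\ge0}r^n\nu^{*n}*H,\qquad\hat G=\frac{\hat H}{1-r\hat\nu}.$$

The terms with $n\ge2$ are supported in $[2a-\varepsilon,\infty)$, where $\beta$ vanishes. For $|z|\le1$ we have

$$|1-rz|^2-r|1-z|^2=(1-r)(1-r|z|^2)\ge0.$$

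It follows that

$$|\langle\beta,H\rangle+r\langle\beta,\nu*H\rangle|\le r^{-1/2}\|H\|_W .$$

In $\langle\beta,\nu*H\rangle=\iint\beta(s)\nu(u)H(s-u)\,du\,ds$, only the region $s<a<u\le s+\varepsilon$ contributes. Therefore

$$|\langle\beta,\nu*H\rangle|\le\frac{\|H\|_\infty}{\pi^2(a-\varepsilon)}\iint_{x,y>0,\ x+y\le\varepsilon}\frac{dx\,dy}{\sqrt{xy}}=\frac{\varepsilon\|H\|_\infty}{\pi(a-\varepsilon)}\le2\varepsilon\|H\|_W .$$

Letting $r\to1$ gives (6) and proves the lemma.

### 2.2. *Localization*

Let $g$ be a $\kappa$-profile with $\check g\ge-\eta$ on $[-\rho,\rho]$, where $\rho\ge64$ and $0\le\eta\le1$. We shall convert $\check g$ into a function to which Lemma 2 applies, with $\varepsilon=\rho^{-1/2}$.

Fix a smooth symmetric decreasing $\psi$ admissible in (3). In this subsection constants depend only on $\psi$. The function $w=\psi*\psi$ is symmetric decreasing and vanishes outside $[-1,1]$. The even probability density

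$$p(\omega)=\frac\rho{2\pi}\hat\psi(\rho\omega)^2$$

has transform $w(x/\rho)$.

Let $\zeta$ be a fixed even smooth function with $0\le\zeta\le1$, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $[-1,1]$. Put $q(\omega)=p(\omega)\zeta(\omega/\varepsilon)$ and $v=\hat q$. The difference $p-q$ is supported where $|\rho\omega|\ge\sqrt\rho/2$, and $\hat\psi$ is a Schwartz function. Thus

$$\int\big(1+\big|\log|\omega|\big|\big)(p-q)\,d\omega+\int|(p-q)''|\,d\omega\le\frac C\rho,\tag{8}$$

and consequently

$$|v(x)-w(x/\rho)|\le\frac C{\rho(1+x^2)}.\tag{9}$$

Choose an integrable function $Q\ge(1+x^2)^{-1}$ whose transform vanishes outside $[-\frac14,\frac14]$. A multiple of the convolution of $(1+x^2)^{-1}$ with $x^{-2}\sin^2(x/8)$ will do. We have $|\check g+\eta|\le2\kappa$, and $(\check g(x)+\eta)w(x/\rho)\ge0$ on the whole line. By (9), the function

$$T=(\check g+\eta)v+C_1\kappa\rho^{-1}Q$$

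is non-negative for a suitable constant $C_1$. Its transform is $g*q+2\pi\eta q+C_1\kappa\rho^{-1}\hat Q$, which equals $g*q$ on $(\frac14,\infty)$. So $T$ satisfies the hypotheses of Lemma 2. Since $\hat\psi(0)^2\le1$, we also have

$$\hat T(0)\le\kappa+\eta\rho+C\kappa/\rho.\tag{10}$$

Let $b=\beta*q$, which vanishes for $t>\frac12$. Then

$$\langle\beta,\hat T(1-\cdot)\rangle=\int_0^{1/2}g(1-t)b(t)\,dt.\tag{11}$$

Clearly $b(t)\ge0$ for $t>\varepsilon$. For $0<t\le\varepsilon$ we use the fact that $\beta(s)-1/\pi s\ge0$ for $s<a$. With (9), it gives

$$b(t)\ge\mathcal Hq(t)=\frac1\pi\int_0^\infty v(x)\sin tx\,dx\ge\frac1\pi\int_0^\infty w(x/\rho)\sin tx\,dx-\frac C\rho\ge-\frac C\rho .$$

The last step follows on integrating by parts, because $w'\le0$ on $[0,\infty)$ and $1-\cos tx\ge0$. Since $1\le g\le\kappa$, we conclude that (11) is at least $\int_0^\infty b-C\kappa/\rho$.

To evaluate this integral, observe that $\beta=-\Phi'$ as distributions, where

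$$\Phi(y)=\frac1\pi\log\frac{(\sqrt a+\sqrt{a-y})^2}{|y|}\quad(y<a),\qquad\Phi(y)=0\quad(y\ge a).$$

For $|y|\le\varepsilon$ the numerator is at least $2-8\varepsilon$. Hence, by (8),

$$\int_0^\infty b=\int\Phi q\ge\frac1\pi\int p(y)\log\frac2{|y|}\,dy-C\varepsilon=\frac1\pi\{\log2\rho-\mathcal E(\psi)\}-C\varepsilon .$$

Combining this with Lemma 2 and (10), and recalling that $\kappa\ge1$, we obtain our lower bound.

**Proposition 1.** *Let $\psi$ be smooth, symmetric decreasing, and admissible in (3). There is a constant $C$, depending only on $\psi$, with the following property. If $\rho\ge64$, $0\le\eta\le1$, and $g$ is a $\kappa$-profile with $\check g\ge-\eta$ on $[-\rho,\rho]$, then*

$$(1+C\rho^{-1/2})\,\kappa+2\eta\rho\ \ge\ \frac2\pi\{\log2\rho-\mathcal E(\psi)\}.\tag{12}$$

## 3. Nearly Extremal Semi-Wavelets

We begin with an unbounded profile whose kernel is non-negative everywhere. Let

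$$F_0(u)=\{\pi\min(u,1-u)\}^{-1/2}\,1_{(0,1)}(u),\qquad g_0(\omega)=\int F_0(u+\omega)F_0(u)\,du .$$

Then $g_0$ is even and integrable, vanishes outside $[-1,1]$, and satisfies $\check g_0=|\hat F_0|^2/2\pi\ge0$. Splitting the integral where $u$ or $u+\omega$ equals $\frac12$, we find

$$g_0(\omega)=\begin{cases}\dfrac2\pi\Big(\operatorname{arccosh}\dfrac{1-\omega}\omega+\arcsin\dfrac\omega{1-\omega}\Big),&0<\omega\le\frac12,\\[2mm]1,&\frac12\le\omega<1.\end{cases}$$

On $(0,\frac12)$ its derivative is $-2\sqrt{1-2\omega}/\{\pi\omega(1-\omega)\}$, which lies between $-2/\pi\omega$ and 0. Thus $g_0\ge1$ on $(0,1)$, and

$$0\le g_0(\omega)-g_0(\omega')\le\frac2\pi\log\frac{\omega'}\omega,\qquad0<\omega\le\omega'<1.\tag{13}$$

The formula also shows that

$$g_0(\omega)=\frac2\pi\log\frac2{|\omega|}+O(|\omega|),\qquad\omega\to0.\tag{14}$$

Our profiles are obtained by removing the singularity of $g_0$ at the origin.

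### 3.1. *An Explicit Generator*

For $\rho\ge2$ let $\kappa_\rho=g_0(1/\rho)+1$, and define

$$g_\rho(\omega)=\kappa_\rho\quad(|\omega|\le1/\rho),\qquad g_\rho(\omega)=g_0(\omega)\quad(|\omega|>1/\rho).$$

When $|x|\le\rho$, (13) gives

$$\pi\{\check g_\rho(x)-\check g_0(x)\}\ge\int_0^{1/\rho}\cos\omega x\,d\omega-\frac2\pi\int_0^{1/\rho}\log\frac1{\rho\omega}\,d\omega\ge\frac{\sin1-2/\pi}\rho>0 .$$

Applying (13) once more, with $\omega'=\frac12$, bounds $\kappa_\rho$ and yields the following.

**Proposition 2.** *For $\rho\ge2$, the function $g_\rho$ is a $\kappa_\rho$-profile with $\check g_\rho>0$ on $[-\rho,\rho]$, and*

$$\kappa_\rho\le2+\frac2\pi\log\frac\rho2 .$$

### 3.2. *The Exact Constant*

To reach the constant in (2) we need a better correction near the origin. It comes from a separation argument of the kind used in extending positive definite functions.

**Lemma 3.** *Let $L>-\Lambda$. There is an even, compactly supported function $D$ such that*

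(i) *$D(\omega)-\log|\omega|$ is bounded on bounded sets and is at most $L$ for all $\omega\ne0$;*

(ii) *$\check D>0$ on $[-1,1]$.*

To see this, let $\mathcal D$ be the convex set of even, compactly supported, measurable functions that satisfy (i). It contains

$$D_A(\omega)=(L+\log|\omega|)1_{\{|\omega|\le A\}}$$

for every $A\ge e^{-L}$.

Suppose the lemma is false. Then $\{\check D:D\in\mathcal D\}$ misses the open cone of strictly positive functions in $C[0,1]$. By the Hahn–Banach theorem there is a probability measure $\mu$ on $[0,1]$ with $\int\check D\,d\mu\le0$ for all $D\in\mathcal D$. In terms of $P(\omega)=\int\cos\omega x\,d\mu(x)$, this reads

$$\int D(\omega)P(\omega)\,d\omega\le0,\qquad D\in\mathcal D .$$

We may subtract from $D$ any bounded, non-negative, even function of compact support without leaving $\mathcal D$. Hence $P\ge0$. Taking $D=D_A$ and letting $A\to\infty$, we find that $P$ is integrable and that

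$$\int(L+\log|\omega|)P(\omega)\,d\omega\le0 .$$

Now $P(0)=1$ and the transform of $P$ vanishes outside $[-1,1]$. By (4), $P$ is a positive multiple of $|\hat\psi|^2$ for some $\psi$ admissible in (3). Thus $L+\mathcal E(\psi)\le0$, which contradicts $L>-\Lambda$ and proves the lemma.

Fix $L>-\Lambda$. Take $D$ from Lemma 3, with support in $[-A,A]$ where $A\ge e^{-L}$, and for large $\rho$ put

$$g(\omega)=g_0(\omega)+\frac2\pi D(\rho\omega).$$

Then $\check g(x)=\check g_0(x)+(2/\pi\rho)\check D(x/\rho)$ is positive on $[-\rho,\rho]$. For $|\omega|\le A/\rho$, (14) gives

$$g(\omega)=\frac2\pi\{\log2\rho+D(\rho\omega)-\log|\rho\omega|\}+O(1/\rho),$$

which by (i) exceeds 1 when $\rho$ is large. On the rest of $(-1,1)$ we have

$$1\le g\le g_0(A/\rho)=\frac2\pi(\log2\rho-\log A)+O(1/\rho).$$

So $g$ is a $\kappa$-profile with $\kappa=(2/\pi)(\log2\rho+L)+O(1/\rho)$. It follows that

$$\liminf_{\kappa\to\infty}\rho(\kappa)e^{-\pi\kappa/2}\ge\tfrac12e^{-L}.$$

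In the other direction, (12) with $\eta=0$ gives

$$\kappa\ge\frac2\pi\{\log2\rho-\mathcal E(\psi)\}-O(\rho^{-1/2}\log\rho).$$

Hence $\rho(\kappa)$ is finite, and the corresponding upper limit is at most $\frac12e^{\mathcal E(\psi)}$. We let $L\to-\Lambda$ and, using Lemma 1, let $\mathcal E(\psi)\to\Lambda$. This proves our main result.

**Proposition 3.** *The positivity radius $\rho(\kappa)$ is finite for every $\kappa\ge1$, and*

$$\lim_{\kappa\to\infty}\rho(\kappa)\,e^{-\pi\kappa/2}=\tfrac12e^{\Lambda}.$$

### 3.3. *The Size of the Negative Values*

Every kernel in $\mathcal K(\sigma,\kappa)$ is therefore negative somewhere. Let $g$ be a $\kappa$-profile and let $\eta=-\min\check g>0$. If $\eta\le1/64$, we apply (12) with $\rho=1/\eta$ and a fixed $\psi$, and get $\kappa\ge(2/\pi)\log(1/\eta)-C$. Thus $\eta\ge ce^{-\pi\kappa/2}$ in all cases.

This order is attained by clipping. Let $g=\min(g_0,\kappa)$, and choose $\omega_0\in(0,\frac12]$ with $g_0(\omega_0)=\kappa$. By (13) we have $\omega_0\le\frac12e^{-\pi(\kappa-1)/2}$, and

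$$\check g\ge\check g_0-\frac1\pi\int_0^{\omega_0}(g_0-\kappa)\,d\omega\ge-\frac{2\omega_0}{\pi^2}\ge-\frac1{\pi^2}e^{-\pi(\kappa-1)/2}.\tag{15}$$

A kernel in $\mathcal K(\sigma,\kappa)$ with $\|\hat K\|_\infty=1$ has the form $(\sigma/\kappa)\check g(\sigma x)$ for a $\kappa$-profile $g$. We have thus proved the following.

**Proposition 4.** *Uniformly in $\sigma>0$ and $\kappa\ge1$,*

$$\inf\big\{-\min_xK(x):\ K\in\mathcal K(\sigma,\kappa),\ \|\hat K\|_\infty=1\big\}\asymp\frac\sigma\kappa\,e^{-\pi\kappa/2}.$$

## 4. Locally Positive Semi-Wavelets in Density Estimation

The estimator (1) is non-negative on $[-1,1]$ for every sample from $[-1,1]$ exactly when $K\ge0$ on $[-2,2]$. By Proposition 2, this alone can be had with a condition number of order $\log\sigma$. We shall see that accuracy costs more.

**Definition 2.** Fix $\alpha\ge2$. Let $\mathcal F$ be the set of densities that vanish outside $[-1,1]$ and have norm at most $M$ in the Sobolev space $H^\alpha(\mathbb R)$. We assume that some $f_0\in\mathcal F$ has norm less than $M$. The *maximal risk* of a kernel is

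$$\mathcal R_N(K)=\sup_{f\in\mathcal F}E\int_{-1}^1|f_K(x)-f(x)|^2dx .$$

Constants in this section may depend on $\alpha$ and $M$.

### 4.1. *The Least Possible Risk*

We first construct an estimator. Let $J$ be the Parzen window, equal to $1-6\omega^2+6|\omega|^3$ for $|\omega|\le\frac12$, to $2(1-|\omega|)^3$ for $\frac12\le|\omega|\le1$, and to 0 elsewhere. It satisfies $0\le J\le1$ and $1-J\le6\omega^2$. Since it is a multiple of the autocorrelation of a tent function, $\check J\ge0$.

Given $\sigma\ge1$, put $\rho=2\sigma$. For $\kappa\ge\kappa_\rho$ define

$$\hat K(\omega)=\Big(1-\frac{\kappa_\rho}\kappa\Big)J(\omega/\sigma)+\frac1\kappa\,g_\rho(\omega/\sigma).\tag{16}$$

Then $1/\kappa\le\hat K\le\hat K(0)=1$ on $(-\sigma,\sigma)$, so $K\in\mathcal K(\sigma,\kappa)$. By Proposition 2, $K>0$ on $[-2,2]$.

The difference $\kappa_\rho-g_\rho(\omega/\sigma)$ vanishes for $|\omega|\le\frac12$. For $\frac12<|\omega|<\sigma$ it is at most $1+(2/\pi)\log2|\omega|\le4\omega^2$, by (13). Hence $0\le1-\hat K(\omega)\le(6\sigma^{-2}+4\kappa^{-1})\omega^2$ for all real $\omega$. The integrated variance is at most $\|K\|^2/N$, and so

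$$E\int_{-\infty}^\infty|f_K-f|^2\le\frac\sigma{\pi N}+\Big(\frac6{\sigma^2}+\frac4\kappa\Big)^2\|f''\|^2.\tag{17}$$

For $\kappa\ge3$ choose $\sigma=2^m\pi$ between $\min(N^{1/5},\kappa^{1/2})$ and twice that number. Then $\kappa_\rho\le2+(2/\pi)\log(2\sqrt\kappa)\le\kappa$, and (17) is at most $C(N^{-4/5}+\kappa^{-2})$. For $\kappa<3$ the same bound holds for the sinc kernel with $\sigma=\pi/2$, which is non-negative on $[-2,2]$ and has bounded risk.

We now show that no other choice does better. Let $K\in\mathcal K(\sigma,\kappa)$ be non-negative on $[-2,2]$, with any $\sigma$ and any normalization. Let $S$ be the symmetric operator on $L^2(-1,1)$ with kernel $K(x-t)$, and let

$$\Delta=\sup_{f\in\mathcal F}\|Sf-f\|$$

be the maximal bias. Since $\mathcal R_N(K)\ge\Delta^2$, we may assume that $\Delta$ is below a small constant of our choosing.

If $h\in C_c^\infty(-1,1)$ is a density, then $(1-t)f_0+th\in\mathcal F$ for small $t>0$. Every real $h\in C_c^\infty(-1,1)$ is a linear combination of two such densities, and so satisfies $\|Sh-h\|\le C_h\Delta$.

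Fix such an $h\ge0$ with $\|h\|=1$ and $h>0$ on $[-\frac34,\frac34]$. Its autocorrelation $w_h$ takes values in $[0,1]$, vanishes outside $[-2,2]$, and is bounded away from 0 on $[-1,1]$. Testing with $h$, $xh$ and $x^2h$, in the manner of Korovkin's theorem, gives

$$\begin{aligned}\int Kw_h&=\langle Sh,h\rangle=1+O(\Delta),\\ \int y^2K(y)w_h(y)\,dy&=2\langle Sh,x^2h\rangle-2\langle S(xh),xh\rangle\le C\Delta .\end{aligned}\tag{18}$$

Both integrands are non-negative, and in particular $\Delta>0$.

We use (18) first to bound the variance. By Chebyshev's inequality, $\int_{-d}^dK\ge\frac12$ for some $d\le C\sqrt\Delta\le1$. Since $K$ is even, Schwarz's inequality gives $\int_0^dK^2\ge1/(16d)$. The integrated variance at $f_0$ is therefore

$$\frac1N\Big\{\int f_0(t)\int_{-1}^1K(x-t)^2dx\,dt-\|Sf_0\|^2\Big\}\ge\frac1N\Big\{\frac1{16d}-C\Big\}\ge\frac c{N\sqrt\Delta}.$$

It follows that

$$\mathcal R_N(K)\ge\max\Big\{\Delta^2,\frac c{N\sqrt\Delta}\Big\}\ge cN^{-4/5}.$$

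We next bring in the condition number. Since $\langle Sh,h\rangle=(2\pi)^{-1}\int\hat K|\hat h|^2$, the first line of (18) gives $\|\hat K\|_\infty\ge\frac12$. Hence $\hat K\ge1/(2\kappa)$ a.e. on $[-\sigma,\sigma]$. The same formula gives $\langle Sh',h'\rangle\le\sigma^2\langle Sh,h\rangle$, while $\langle Sh',h'\rangle=\|h'\|^2+O(\Delta)$ and $\|h'\|\ge\pi/2$. Thus $\sigma\ge1$.

We test the edge of the band with a function of the type used by Logan (1983). Fix a real, even, smooth $\psi$ admissible in (3), let $s_0=\|\psi'\|$, and put

$$V(\omega)=(\omega^2-s_0^2)\hat\psi(\omega)^2 .$$

Then $V\ge0$ on $[s_0,\infty)$ and $\int V=0$. So $\check V$ is smooth, even, supported in $[-1,1]$, and zero at the origin. Consequently $|\check V(y)|\le Cy^2w_h(y)$, and (18) gives

$$C\Delta\ge\Big|\int K(y)\check V(y)e^{i(\sigma+s_0)y}dy\Big|=\frac1{2\pi}\int_{-\sigma}^\sigma\hat K(\omega)V(\omega+\sigma+s_0)\,d\omega\ge\frac1{4\pi\kappa}\int_{s_0}^{s_0+2}V .$$

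The last integral is a positive constant, because $V$ is entire and not identically zero. Hence $\mathcal R_N(K)\ge\Delta^2\ge c\kappa^{-2}$, and the upper and lower bounds agree.

**Proposition 5.** *Let $\mathcal F$ be as in Definition 2. Uniformly in $N\ge1$ and $\kappa\ge1$,*

$$\inf\big\{\mathcal R_N(K):\ \sigma>0,\ K\in\mathcal K(\sigma,\kappa),\ K\ge0\text{ on }[-2,2]\big\}\asymp N^{-4/5}+\kappa^{-2}.$$

*This order is attained with $\sigma=2^m\pi$ for an integer $m$ and with $\hat K(0)=1$, even if the error is integrated over the whole line.*

### 4.2. *The Slepian Generator*

Let $k=\sigma\tau\ge3$ and $y(x)=\varphi_{0,\sigma,\tau}(\tau x)/\varphi_{0,\sigma,\tau}(0)$. This function is even, entire, and positive on $(-1,1)$. For a constant $\chi$ it satisfies

$$\mathcal Ly:=-((1-x^2)y')'+k^2x^2y=\chi y ,$$

and the Slepian kernel has $\hat K(\omega)=y(\omega/\sigma)^2$ on $(-\sigma,\sigma)$ (Slepian, 1983; Walter and Shen, 2005).

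We compare $y$ with an even positive function $\Theta$ such that $\Theta(0)=1$, and write $\mathcal L\Theta=U\Theta$. Two choices will be used:

$$\Theta=e^{-(k-3/2)x^2/2},\qquad U=k-\tfrac32+\tfrac94x^2+(k-\tfrac32)^2x^4,$$

$$\Theta=e^{k(\sqrt{1-x^2}-1)},\qquad U=k\big\{2\sqrt{1-x^2}-1/\sqrt{1-x^2}\big\}.$$

In both cases $W=(1-x^2)(y'\Theta-y\Theta')$ vanishes at 0, tends to 0 at 1, and satisfies $W'=(U-\chi)y\Theta$.

In the first case $U$ increases on $(0,1)$. So $W'$ is first negative and then positive, $W\le0$, and $y/\Theta$ is non-increasing. Thus $y\le\Theta$. In the second case $U$ decreases, and the same reasoning gives $y\ge\Theta\ge e^{-kx^2}$. Therefore

$$e^{-2k\omega^2/\sigma^2}\le\hat K(\omega)\le e^{-(k-3/2)\omega^2/\sigma^2},\qquad|\omega|<\sigma,\tag{19}$$

which bounds the condition number on both sides. Since $k\ge3$, it also follows that

$$1-e^{-\tau\omega^2/(2\sigma)}\le1-\hat K(\omega)\le2\tau\omega^2/\sigma,\qquad\omega\in\mathbb R .$$

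For fixed $\tau$, the maximal bias is thus at most $C/\sigma$, and the integrated variance is at most $\|K\|^2/N\le C\sqrt\sigma/N$. On the other hand,

$$\|f_0\|\,\|Sf_0-f_0\|\ge\frac1{2\pi}\int(1-\hat K)|\hat f_0|^2\ge\frac c\sigma .$$

We collect these estimates.

**Proposition 6.** *Let $\sigma\tau\ge3$. The Slepian generator has condition number*

$$e^{\sigma\tau-3/2}\le\kappa(\varphi_{0,\sigma,\tau})\le e^{2\sigma\tau}.$$

*With the normalization $\hat K(0)=1$, and constants depending only on $\tau$, $\alpha$ and $M$, its maximal risk satisfies*

$$c\,\sigma^{-2}\le\mathcal R_N(K)\le C\big(\sigma^{-2}+\sqrt\sigma/N\big).$$

*For fixed $\tau$ it therefore attains the rate $N^{-4/5}$ when $\sigma\asymp N^{2/5}$, and can attain it only if $\log\kappa(\varphi_{0,\sigma,\tau})\ge cN^{2/5}$.*

The bias at scale $m$ is thus of order $2^{-m}$. In the expansion that precedes Proposition 5 of Walter and Shen (2005), the constant in the term $O((\omega/2^m\pi)^2)$ must accordingly grow with $m$. Their conclusion that the estimator is consistent is not affected.

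## 5. Examples

We illustrate the bounds at the parameter values used by Walter and Shen (2005), and at one finer scale.

**Example 1.** Table 1 compares the Slepian generator with the generator of Proposition 2 for $\rho=2\sigma\tau$. The latter has a kernel that is positive on all of $[-2\tau,2\tau]$. The entries follow from Propositions 2 and 6. They concern positivity alone; for estimation one should use (16).

**Table 1.** Bounds on the condition number, $\sigma=2^m\pi$

| $m$ | $\tau$ | Slepian generator | Generator of Proposition 2 |
|---|---|---|---|
| 1 | 1 | $\ge119$ | $\le3.2$ |
| 2 | 1 | $\ge6\times10^4$ | $\le3.7$ |
| 2 | 2 | $\ge10^{10}$ | $\le4.1$ |
| 6 | 1 | $\ge10^{86}$ | $\le5.4$ |

**Example 2.** For $\sigma=\pi$ and $\tau=1$, the function values in Table 2 of Walter and Shen (2005) give a condition number of about 17. They report a first zero of the kernel near $3.09$. With the same bandwidth and $\kappa\le17$, Proposition 2 gives a kernel that is positive for $|x|\le10^{10}$. By (15), the clipped profile gives a kernel whose negative values are smaller in size than $4\times10^{-12}K(0)$ on the whole line.

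## 6. Conclusions

We have found how much stability a generator of the Paley–Wiener space must give up to make its kernel locally positive. As $\sigma R\to\infty$, positivity on $[-R,R]$ is possible with condition number $(2/\pi)(\log2\sigma R-\Lambda)+o(1)$, and with no less. An explicit generator comes within an additive constant of this value. The Slepian generator, by contrast, has a condition number exponential in $\sigma\tau$.

For semi-wavelet estimators that are non-negative on the interval containing the data, a bounded condition number rules out uniform consistency over our Sobolev balls. The best rate is $N^{-4/5}$. It can be reached exactly when $\kappa$ grows at least like $N^{2/5}$, whereas the Slepian generator needs $\log\kappa$ to grow that fast.

These results concern linear estimators that use one generator of $B_\sigma$ for both analysis and synthesis. A large condition number does not hinder the direct evaluation of (1). It matters when the estimate is handled through its coefficients, as in compression or a change of scale. We have determined only the orders in Propositions 4 and 5, and their exact constants remain open.
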